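# Diversity-Aware Retrieval at the Critical Penalty: Strongly Polynomial Local Maximization via Swapping and Freezing

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting $k$ relevant and diverse passages out of $n$ can be relaxed to a quadratic program with a penalty parameter $\lambda$. For unit-norm embeddings the relaxation is tight once $\lambda\ge2$, but tightness does not say whether a local maximizer can be computed efficiently. We classify this problem for every fixed rational $\lambda$, with the embedding dimension part of the input. It is polynomial for $\lambda\le0$, NP-hard for $0<\lambda\le1$, PLS-complete for $1<\lambda<2$, and strongly polynomial for $\lambda\ge2$. The main case is $\lambda=2$, where an ascent step may gain exponentially little. There we reach an exact integral local maximizer from any starting set in $O(k^2n^4\log n)$ swaps, assuming only unit norms. In contrast, finding a set that no swap improves is PLS-complete.

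## 1 Introduction

Retrieval-augmented generation needs passages that are relevant to a query and do not repeat one another. Lu and Sidiropoulos (2026) model this task as a cardinality-constrained binary quadratic program. They add a penalty $\lambda\|x\|^2$, relax the binary constraints, and prove that the relaxation is tight for $\lambda\ge2$. Since larger penalties can only add local maximizers, they fix $\lambda=2$ and run Frank–Wolfe. Their exact convergence guarantee applies once an iterate is close to a local maximizer.

We ask: *for which penalties can a local maximizer be found in polynomial time, by any algorithm?*

General theory does not answer this. Finding a local optimum of a quadratic over a polytope is NP-hard (Ahmadi and Zhang, 2022). It is polynomial when at most one Hessian eigenvalue has the wrong sign (Kontogiannis, Pagourtzis and Panageas, 2026), but at $\lambda=2$ at least $n/2-1$ eigenvalues on the feasible hyperplane do.

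The usual potential argument also fails. If $\lambda>2$, a set that is not a local maximizer admits a swap gaining at least $2(\lambda-2)$. At $\lambda=2$, nearly opposite embeddings make this gain arbitrarily small, even if exactly opposite ones are excluded.

We show that $\lambda=2$ is nevertheless tractable. No smaller positive penalty is, unless every problem in the local search class PLS can be solved in polynomial time. The paper makes three contributions.

- **Hardness:** With unbounded embedding dimension, finding a local maximizer is NP-hard for $0<\lambda\le1$ and PLS-complete for $1<\lambda<2$. The second result holds even on instances whose local maximizers are all integral.
- **Algorithm:** For unit-norm embeddings, a strongly polynomial swap algorithm finds a set that is a local maximizer for every $\lambda\ge2$.
- **Narrow Cones:** If all cosine similarities are nonnegative and the algorithm starts from top-$k$ retrieval, it needs only $O(k\log k)$ swaps.

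## 2 Problem Formulation

Let $E\in\mathbb Q^{n\times d}$ have unit rows $e_1,\dots,e_n$, and write $W=EE^{\mathsf T}=(w_{lm})$. Let $c\in\mathbb Q^n$ be the relevance scores, $\theta\in[0,1)$ the rational trade-off parameter, and $1\le k<n$. After division by $1-\theta$, the relaxation of Lu and Sidiropoulos is

$$
\max_{x\in\mathcal P}\ F_\lambda(x)=\lambda\|x\|^2-\Psi(x),\qquad \Psi(x)=\|E^{\mathsf T}x\|^2-b^{\mathsf T}x, \tag{1}
$$

where $\mathcal P=\{x\in[0,1]^n:\mathbf 1^{\mathsf T}x=k\}$ and $b=\frac{\theta(k-1)}{1-\theta}c$.

For fixed rational $\lambda$, let $\mathrm{LocalMax}(\lambda)$ be the problem of computing a rational local maximizer of (1). Our upper bounds allow any $c$. Our hardness results hold for every fixed rational $\theta\in(0,1)$, with $c=Eq$ for a unit query $q$.

For $\lambda\le0$ the objective is concave, so the problem is polynomial (Kozlov, Tarasov and Khachiyan, 1980). Small positive penalties are hard.

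**Theorem 2.1 (Small Penalties).** *Let $0<\lambda\le1$. If $\mathrm{LocalMax}(\lambda)$ has a polynomial-time algorithm, even for $k=2$, then $\mathrm P=\mathrm{NP}$.*

*Proof.* See Appendix A. ∎

**Theorem 2.2 (Intermediate Penalties).** *Let $1<\lambda<2$. Then $\mathrm{LocalMax}(\lambda)$ is PLS-complete, and it remains PLS-hard on instances whose local maximizers are all integral. Finding a $k$-set that no single swap improves is also PLS-complete.*

*Proof.* See Appendix B. ∎

A problem in PLS is not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$ (Johnson, Papadimitriou and Yannakakis, 1988). Barring that collapse, the complexity changes at $\lambda=1$.

To treat $\lambda=2$, identify a vertex $x$ of $\mathcal P$ with its support $S$, and let $\mathbf 1_l$ be the $l$-th basis vector. The *gain* from replacing $i\in S$ by $j\notin S$ is

$$
G_{ij}=\Psi(x)-\Psi(x-\mathbf 1_i+\mathbf 1_j)=\partial_i\Psi(x)-\partial_j\Psi(x)-\|e_i-e_j\|^2. \tag{2}
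$$

Consequently,

$$
\partial_jF_\lambda(x)-\partial_iF_\lambda(x)=G_{ij}-2(\lambda-1+w_{ij}). \tag{3}
$$

At $\lambda=2$ the subtracted term equals $\|e_i+e_j\|^2$. Call $(i,j)$ a *violating pair* if $G_{ij}>0$ and $G_{ij}\ge\|e_i+e_j\|^2$.

**Lemma 2.3.** *A vertex with no violating pair is a local maximizer of (1) for every $\lambda\ge2$.*

*Proof.* See Appendix C. ∎

## 3 Optimization Algorithm

By Theorem 2.2, we cannot expect to exhaust all improving swaps. Our algorithm therefore keeps a shrinking *active set* $C$ and freezes the passages outside it. Distances are measured up to sign:

$$
\rho(l,m)=\min\{\|e_l-e_m\|,\|e_l+e_m\|\}=\sqrt{2-2|w_{lm}|}.
$$

This function satisfies the triangle inequality.

> **Algorithm 1: Swap-and-Freeze**
>
> **Input:** $E$, $b$, and a set $S$ of $k$ passages.
>
> Set $C\gets[n]$ and $K\gets24kn^2$. While $S$ has a violating pair anywhere in the pool:
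>
> 1. Choose a violating pair $(i,j)$ that maximizes $\partial_jF_2-\partial_iF_2$.
> 2. Let $\delta$ be the largest of the gains $G_{im}$ for $m\in C\setminus S$ and $G_{lj}$ for $l\in C\cap S$.
> 3. Let $R=\max_{l\in C}\rho(i,l)$.
> 4. *Swap:* If $R^2\le K^2\delta$, perform a swap that attains the maximum in step 2.
> 5. *Freeze:* Otherwise, join $l,m\in C$ whenever $\rho(l,m)\le R/n$, and replace $C$ by the connected component of $i$.
>
> **Output:** $S$.

**Why Small Gains Suffice.** Consider minimizing the convex function $\Psi$ with the frozen coordinates fixed. A vertex with an active violating pair lies at least $1$ above this minimum. Conversely, if $\delta$ is small, the current vertex lies barely more than $1$ above it. A small gain thus certifies that little distance remains to a level below which no active violation exists.

**Why Freezing Is Safe.** Near that level, the sum of the selected embeddings differs from its value at the convex minimum by almost a unit vector. Both members of any active violating pair are close to this vector, up to sign. After a swap, the vector is close to an active embedding, again up to sign. Violations therefore cannot cross a gap between connected components.

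**Complexity.** A swap iteration needs the gradient and the products $Ee_i$ and $Ee_j$, so it takes $O(nd)$ operations. Step 1 uses the extreme gradient entries inside and outside $S$. If these tie, it looks for a tied pair that is not antipodal, which also takes linear time. A freeze takes $O(n^2d)$ operations. All tests can be made on squared distances, and all numbers have polynomial size.

**Convergence Analysis.** The main result requires no bound on the scores and no separation from antipodality.

**Theorem 3.1 (Strongly Polynomial Convergence).** *For unit-norm embeddings, arbitrary scores and any initial $k$-set, Algorithm 1 stops after $O(k^2n^4\log n)$ swaps and fewer than $n$ freezes. Every swap increases the objective. The output is a local maximizer of (1) for every $\lambda\ge2$.*

*Proof.* See Appendix D. ∎

The rounding in Appendix A of Lu and Sidiropoulos (2026) turns any feasible point into a vertex without decreasing $F_2$. Hence any Frank–Wolfe iterate can be completed, in strongly polynomial time, to a local maximizer that is at least as good.

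Away from antipodality, a standard local search argument gives a much smaller bound.

**Proposition 3.2 (Separated Embeddings).** *Suppose $\|e_l+e_m\|^2\ge\gamma>0$ for all $l\ne m$, and the initial set consists of the $k$ highest scores. Then Algorithm 1 makes at most $\lceil k\ln k\rceil+5k/\gamma$ swaps. If all cosines are nonnegative, one may take $\gamma=2$, and no freeze occurs.*

*Proof.* See Appendix E. ∎

## 4 Discussion

**Related Work.** The closest convergence result is that of Lu, Sidiropoulos and Konar (2026). They prove finite termination of a saddle-escaping Frank–Wolfe method for unweighted densest $k$-subgraph, with a penalty strictly above the tightness threshold. Theorem 3.1 concerns weighted similarities at the threshold itself. Cevallos, Eisenbrand and Zenklusen (2017) obtain a $(1-5/k)$-approximation for negative-type diversification in $O(k\log k)$ swaps. Their algorithm need not stop at a local optimum, and Proposition 3.2 follows their style of analysis.

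Ahmadi and Zhang (2022) ask for classes of quadratic programs in which local optimization is easier than global optimization. Known examples are concave knapsack problems (Moré and Vavasis, 1990) and the one-eigenvalue class of Kontogiannis et al. (2026). Problem (1) at $\lambda=2$ is a further example, with neither separability nor a bounded number of such eigenvalues. Its global version contains densest $k$-subgraph: take $c=0$ and $W=I-\varepsilon A$ for an adjacency matrix $A$.

Several ingredients come from earlier work. Theorem 2.1 embeds the Ahmadi–Zhang construction. The alternating moves in Appendix B resemble the odd bisection problems of Manthey et al. (2024). Maximal violating pairs are standard in SVM training (Keerthi et al., 2001). Permanently fixing variables goes back to Tardos (1985), and working through scales is used for approximate equilibria by Caragiannis et al. (2011). Our final count uses a lemma of Goemans, reported by Radzik (1992). The new steps are Lemmas D.1–D.3.

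**Limitations.** The bound in Theorem 3.1 is too large to predict practical running time, and we report no experiments. We prove no polynomial bound for Frank–Wolfe itself. The hard instances have dimension growing with $n$. Those for Theorem 2.2 also contain negative cosines, so they do not establish hardness for narrow cones.

## 5 Conclusion

For unit-norm embeddings of unbounded dimension, local maximization of the retrieval relaxation passes from polynomial to NP-hard to PLS-complete as $\lambda$ grows. It becomes strongly polynomial at $\lambda=2$. Unless all of PLS is solvable in polynomial time, the penalty that Lu and Sidiropoulos chose for tightness is also the smallest positive penalty at which local maximizers can always be found efficiently.

## References

- A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Math. Program.*, 2022.
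- I. Caragiannis, A. Fanelli, N. Gravin and A. Skopalik. Efficient computation of approximate pure Nash equilibria in congestion games. *FOCS*, 2011.
- A. Cevallos, F. Eisenbrand and R. Zenklusen. Local search for max-sum diversification. *SODA*, 2017.
- L. Contesse. Une caractérisation complète des minima locaux en programmation quadratique. *Numer. Math.*, 1980.
- D. S. Johnson, C. H. Papadimitriou and M. Yannakakis. How easy is local search? *J. Comput. Syst. Sci.*, 1988.
- S. S. Keerthi, S. K. Shevade, C. Bhattacharyya and K. R. K. Murthy. Improvements to Platt's SMO algorithm for SVM classifier design. *Neural Comput.*, 2001.
- A. Kontogiannis, A. Pagourtzis and I. Panageas. The computational landscape of constrained cubic regularization and quadratic programming. arXiv:2612.28880, 2026.
- M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 1980.
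- Q. Lu and N. D. Sidiropoulos. Principled and scalable diversity-aware retrieval via cardinality-constrained binary quadratic programming. arXiv:2604.02554, 2026.
- Q. Lu, N. D. Sidiropoulos and A. Konar. On densest $k$-subgraph mining and diagonal loading: optimization landscape and finite-step exact convergence analysis. arXiv:2410.07388, 2026 version.
- A. Majthay. Optimality conditions for quadratic programming. *Math. Program.*, 1971.
- B. Manthey, N. Morawietz, J. van Rhijn and F. Sommer. Complexity of local search for Euclidean clustering problems. arXiv:2312.14916, 2024.
- J. J. Moré and S. A. Vavasis. On the solution of concave knapsack problems. *Math. Program.*, 1990.
- T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.
- T. Radzik. Newton's method for fractional combinatorial optimization. *FOCS*, 1992.
- A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.*, 1991.
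- É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 1985.

## A Proof of Theorem 2.1

**Realizing an instance.** Both reductions specify $b$ and a symmetric $W$ with unit diagonal, each affine in a parameter $\varepsilon$. At $\varepsilon=0$ we will have $b=0$ and $W\succeq\tau I$ for a constant $\tau>0$. Hence

$$
\Gamma=\begin{pmatrix}1&c^{\mathsf T}\\c&W\end{pmatrix},\qquad c=\frac{1-\theta}{\theta(k-1)}\,b,
$$

is positive definite for all $\varepsilon>0$ below a computable threshold of polynomial bit length.

Such a matrix is the Gram matrix of rational unit vectors $q,e_1,\dots,e_n$, computable in polynomial time. Take a rational $LDL^{\mathsf T}$ factorization and write each pivot as $r/s=rs/s^2$. Expand $rs$ in binary. Every power of two is a sum of at most two squares, so each pivot is a sum of polynomially many rational squares. These supply the coordinates.

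**The reduction.** Take a graph on $[N]$ with adjacency matrix $A$ and independence number $\alpha$, and an integer $r\ge1$. Following Ahmadi and Zhang (2022), put $B=(r-\frac12)(A+I)-\mathbf 1\mathbf 1^{\mathsf T}$. By Motzkin and Straus (1965), the minimum of $y^{\mathsf T}(A+I)y$ over probability vectors is $1/\alpha$. So the minimum of $y^{\mathsf T}By$ over them is positive if $\alpha<r$ and negative if $\alpha\ge r$.

Use passages $\ast,0,1,\dots,N$ and $k=2$. With $l,m$ ranging over $[N]$, let

$$
U(x)=\sum_{l\ne m}B_{lm}x_lx_m+\sum_lB_{ll}x_l\Big(1-x_0-\sum_{m\ne l}x_m\Big).
$$

Choose an integer $L$ exceeding every $|\partial_lU|$ on the unit cube, including $l=0$. Put $\phi(x)=Lx_\ast-U(x)$. This polynomial is multilinear, so $\phi(x)=x^{\mathsf T}Mx+a^{\mathsf T}x$ for a symmetric $M$ with zero diagonal. Set

$$
W=(1-\lambda)\mathbf 1\mathbf 1^{\mathsf T}+\lambda I-\varepsilon M,\qquad b=\varepsilon a.
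$$

Since $0<\lambda\le1$, this is realizable with $\tau=\lambda$. On $\mathcal P$ we have $F_\lambda=\varepsilon\phi-4(1-\lambda)$.

Every local maximizer has $x_\ast=1$, because otherwise moving mass to $\ast$ increases $\phi$. The face $x_\ast=1$ is parametrized by $y=(x_1,\dots,x_N)\ge0$ with $\mathbf 1^{\mathsf T}y\le1$, and on it $\phi=L-y^{\mathsf T}By$.

If $\alpha<r$, every $y\ne0$ is improved by shrinking it. If $\alpha\ge r$, then $y=0$ is not a local maximizer. Thus any local maximizer reveals whether $\alpha\ge r$. ∎

## B Proof of Theorem 2.2

Write $Q(h)=\lambda\|h\|^2-\|E^{\mathsf T}h\|^2$. We use the criterion of Majthay (1971) and Contesse (1980). A point locally maximizes a quadratic over a polytope if and only if it is stationary and the quadratic part is nonpositive on every feasible direction with zero derivative.

For (1), stationarity means that some $\mu$ satisfies $\partial_lF_\lambda\ge\mu$ whenever $x_l>0$ and $\partial_lF_\lambda\le\mu$ whenever $x_l<1$. Put

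$$
\mathcal I=\{l:x_l>0,\ \partial_lF_\lambda=\mu\},\qquad
\mathcal J=\{l:x_l<1,\ \partial_lF_\lambda=\mu\}.
$$

Splitting a direction into its positive and negative parts, the second condition becomes

$$
Q(\pi-\pi')\le0\quad\text{for all probability vectors }\pi\text{ on }\mathcal J\text{ and }\pi'\text{ on }\mathcal I. \tag{4}
$$

**Membership in PLS.** Let $\kappa=\lfloor\lambda/(\lambda-1)\rfloor$. We first observe:

$$
\text{if }Q\le0\text{ on the zero-sum vectors supported on }U\subseteq[n],\text{ then }|U|\le\kappa. \tag{5}
$$

Indeed, summing $Q$ over an orthonormal basis of that space gives $\lambda(|U|-1)\le\sum_{l\in U}\|e_l\|^2=|U|$.

Call $x\in\mathcal P$ *basic* if it has at most $\kappa$ fractional coordinates and is the unique stationary point of $F_\lambda$ on the affine hull of its smallest face. Vertices are basic. A basic point is determined, through a nonsingular linear system, by which coordinates are $0$, $1$ or fractional. It therefore has polynomial bit length.

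Every face has a basic global maximizer. To see this, take a maximizer with the fewest fractional coordinates. Along every zero-sum direction $h$ supported on those coordinates, the derivative vanishes and $Q(h)\le0$. If $Q(h)=0$ for some $h\ne0$, we could move at constant value until another coordinate became integral. So $Q$ is negative definite on these directions, and (5) applies.

Define a local search problem on basic points, in which neighbors differ in at most $3\kappa$ coordinates. The neighbors can be listed in polynomial time by trying all patterns on those coordinates. Scaling $F_\lambda$ by a sufficiently large power of two and rounding gives an order-preserving integer objective of polynomial length.

Suppose a basic $x$ is not a local maximizer of (1). We claim that it has an ascent direction with support at most $2\kappa$. If $x$ is not stationary, some $\mathbf 1_j-\mathbf 1_i$ works. Otherwise (4) fails. Choose $\pi,\pi'$ to maximize $Q(\pi-\pi')$. Varying either vector within its support shows, by (5), that each support has size at most $\kappa$. Then $\pi-\pi'$ is the required direction.

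Free the coordinates in this support together with the fractional coordinates of $x$, and fix the rest. A basic maximizer of the resulting face is a strictly better neighbor of $x$. Hence every solution of the local search problem solves $\mathrm{LocalMax}(\lambda)$.

**Hardness.** Given symmetric nonnegative integer weights $\omega_{st}$ on $[N]$, with $N\ge2$ and $\omega_{ss}=0$, it is PLS-complete to find $z\in\{\pm1\}^N$ such that

$$
z_s\sum_t\omega_{st}z_t\le0\quad\text{for all }s. \tag{6}
$$

This is local Max-Cut (Schäffer and Yannakakis, 1991).

Use the passages $X=\{s^+,s^-:s\in[N]\}$ and a set $Y$ of $2N$ further passages. Let $k=2N-1$, and let $\sigma$ equal $1$ on $X$ and $-1$ on $Y$. Put $z_s=x_{s^+}-x_{s^-}$ and $L=1+\sum_{s<t}\omega_{st}$. Define

$$
\phi(x)=-\sum_{s<t}\omega_{st}z_sz_t-L\sum_sx_{s^+}x_{s^-}+\frac12\sum_{l\in X}x_l=x^{\mathsf T}Mx+a^{\mathsf T}x,
$$

where $M$ is symmetric, has zero diagonal, and is supported on $X\times X$. Set

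$$
\beta=\lambda-1-\varepsilon/8,\qquad W=\beta\sigma\sigma^{\mathsf T}+(1-\beta)I-\varepsilon M,\qquad b=\varepsilon a.
$$

This is realizable as in Appendix A with $\tau=2-\lambda$, which is where $\lambda<2$ is used. Take $\varepsilon$ small enough that, in addition, $w_{lm}>0$ within each of $X$ and $Y$, and $8\beta-2L\varepsilon>\varepsilon/4$.

For $l\in X$ and $m\in Y$ we have $2(\lambda-1+w_{lm})=\varepsilon/4$. Thus $Q(\mathbf 1_l-\mathbf 1_m)=2(\lambda-1+w_{lm})>0$ for all $l\ne m$. A non-integral feasible point has two fractional coordinates, so it is not a local maximizer. By (3), a local maximizer is therefore a vertex at which

$$
\text{every swap between }X\text{ and }Y\text{ gains at most }\varepsilon/4. \tag{7}
$$

A set that no swap improves also satisfies (7). Both hardness claims follow once we derive (6) from (7).

On vertices, $-\Psi$ equals $-\beta(\sigma^{\mathsf T}x)^2+\varepsilon\phi(x)$ plus a constant. The number $\sigma^{\mathsf T}x$ is odd. Both $X$ and $Y$ contain unselected passages, and a swap between them changes $\phi$ by at most $2L$.

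*Case 1: $|\sigma^{\mathsf T}x|\ge3$.* A swap toward the less selected side gains at least $8\beta-2L\varepsilon$, contradicting (7).

*Case 2: $\sigma^{\mathsf T}x=-1$.* Only $N-1$ passages of $X$ are selected, so some $s$ has neither $s^+$ nor $s^-$ selected. Replacing a selected passage of $Y$ by $s^\pm$ gains $\varepsilon(\frac12\mp\sum_t\omega_{st}z_t)$. One choice gains at least $\varepsilon/2$, contradicting (7).

*Case 3: $\sigma^{\mathsf T}x=1$.* Exactly $N$ passages of $X$ are selected. If both $s^+$ and $s^-$ were selected, replacing one by a passage of $Y$ would gain at least $\varepsilon(L-\frac12-\sum_t\omega_{st})\ge\varepsilon/2$. Hence $z\in\{\pm1\}^N$. Replacing the selected passage of $s$ by one of $Y$ gains $\varepsilon(z_s\sum_t\omega_{st}z_t-\frac12)$. Now (7) and integrality give (6).

Finally, the swap problem belongs to PLS because each set has polynomially many neighbors. ∎

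## C Proof of Lemma 2.3

Suppose the vertex $x$ has no violating pair. Then $G_{ij}\le\|e_i+e_j\|^2$ for all $i\in S$ and $j\notin S$, with equality only if $e_j=-e_i$. By (3), $x$ is stationary for $F_2$.

If $\mathcal I$ or $\mathcal J$ is empty, (4) is vacuous. Otherwise every pair in $\mathcal I\times\mathcal J$ is antipodal. So all passages of $\mathcal I$ share one embedding, and all passages of $\mathcal J$ have its negative. Then

$$
Q(\pi-\pi')=2\|\pi\|^2+2\|\pi'\|^2-4\le0,
$$

and $x$ is a local maximizer of $F_2$.

For $\lambda>2$, use the monotonicity argument of Lu and Sidiropoulos. We have $F_\lambda=F_2+(\lambda-2)\|x\|^2$, and every vertex maximizes $\|x\|^2$ over $\mathcal P$. ∎

## D Proof of Theorem 3.1

For a vertex $x$ and a set $C\subseteq[n]$, consider the face of $\mathcal P$ that agrees with $x$ outside $C$. Fix one minimizer $y^\ast$ of $\Psi$ on each such face, and define

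$$
\mathcal E_C(x)=\Psi(x)-\Psi(y^\ast)-1,\qquad p_C(x)=E^{\mathsf T}(x-y^\ast).
$$

These quantities appear only in the analysis. First-order optimality gives, for every $y$ in the face,

$$
\Psi(y)\ge\Psi(y^\ast)+\|E^{\mathsf T}(y-y^\ast)\|^2. \tag{8}
$$

In the next two lemmas, $(i,j)$ is a violating pair at $x$ with $i,j\in C$. Put

$$
u=\tfrac12(e_i-e_j),\quad v=\tfrac12(e_i+e_j),\quad \bar x=x+\tfrac12(\mathbf 1_j-\mathbf 1_i),\quad g=\nabla\Psi(\bar x)=\nabla\Psi(x)-2Eu.
$$

Then $u\perp v$, $\|u\|^2+\|v\|^2=1$, and $G_{ij}\ge4\|v\|^2$. For $l\in S$ and $m\notin S$, equation (2) reads

$$
G_{lm}=g_l-g_m+2\langle e_l-e_m,u\rangle-\|e_l-e_m\|^2. \tag{9}
$$

In particular $G_{ij}=g_i-g_j$, so

$$
\Psi(x)=\Psi(\bar x)+g^{\mathsf T}(x-\bar x)+\|u\|^2=\Psi(\bar x)+\tfrac12G_{ij}+1-\|v\|^2. \tag{10}
$$

**Lemma D.1.** *We have $\mathcal E_C(x)\ge0$. Both $\|p_C(x)-e_i\|$ and $\|p_C(x)+e_j\|$ are at most $\sqrt{2\mathcal E_C(x)}$.*

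*Proof.* Write $p=p_C(x)$. By (10), $\Psi(x)\ge\Psi(\bar x)+1+\|v\|^2$. The midpoint $\bar x$ lies in the face, and $E^{\mathsf T}(\bar x-y^\ast)=p-u$. So (8) gives

$$
\mathcal E_C(x)\ge\|p-u\|^2+\|v\|^2.
$$

The claims follow from $p-e_i=(p-u)-v$ and $p+e_j=(p-u)+v$. ∎

**Lemma D.2.** *With $\delta$ and $R$ as in steps 2 and 3 of Algorithm 1,*

$$
\mathcal E_C(x)\le3k\delta+2kR\sqrt\delta.
$$

*Proof.* Unit norms give $\|e_i-e_m\|^2=2\langle e_i-e_m,e_i\rangle$ and $\|e_l-e_j\|^2=-2\langle e_l-e_j,e_j\rangle$. Substituting in (9), for $m\in C\setminus S$ and $l\in C\cap S$,

$$
G_{im}=g_i-g_m+2\langle e_m,v\rangle-2\|v\|^2,\qquad
G_{lj}=g_l-g_j+2\langle e_l,v\rangle-2\|v\|^2.
$$

Both gains are at most $\delta$. Let $\nu=(g_i+g_j)/2$, so that $g_i-\nu=\nu-g_j=G_{ij}/2\ge2\|v\|^2$. It follows that

$$
g_m-\nu\ge2\langle e_m,v\rangle-\delta,\qquad \nu-g_l\ge2\langle e_l,v\rangle-\delta. \tag{11}
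$$

Every embedding $e$ indexed by $C$ is within $R$ of $\pm e_i$. Also $\langle e_i,v\rangle=\|v\|^2\le G_{ij}/4\le\delta/4$. Therefore

$$
2|\langle e,v\rangle|\le2R\|v\|+2\|v\|^2\le R\sqrt\delta+\delta/2.
$$

So both left sides in (11) are at least $-\xi$, where $\xi=R\sqrt\delta+\frac32\delta$. Since $\mathbf 1^{\mathsf T}(y^\ast-x)=0$ and $\|y^\ast-x\|_1\le2k$,

$$
g^{\mathsf T}(y^\ast-x)=\sum_{m\in C\setminus S}(g_m-\nu)y^\ast_m+\sum_{l\in C\cap S}(\nu-g_l)(1-y^\ast_l)\ge-2k\xi.
$$

Convexity and (10) now give

$$
\Psi(y^\ast)\ge\Psi(\bar x)+g^{\mathsf T}(y^\ast-\bar x)=\Psi(x)-\|u\|^2+g^{\mathsf T}(y^\ast-x)\ge\Psi(x)-1-2k\xi,
$$

which is the claim. ∎

Recall that $K=24kn^2\ge3$. In any iteration whose chosen pair lies in $C$, Lemma D.2 yields

$$
\mathcal E_C(x)\le3kK\delta\quad\text{at a swap}, \tag{12}
$$

$$
\mathcal E_C(x)\le\frac{3kR^2}{K}=\frac{R^2}{8n^2}\quad\text{at a freeze}. \tag{13}
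$$

Here $x$ and $C$ are taken before the update.

**Lemma D.3.** *At the start of every iteration, both members of every violating pair lie in the active set.*

*Proof.* Assume this holds at all earlier iterations. Let $x$ be the current vertex, and let $[n]=C_0\supseteq\dots\supseteq C_s$ be the active sets used so far. Every violating pair at $x$ lies in $C_0$. We show that a violating pair at $x$ lying in $C_a$, for $a<s$, also lies in $C_{a+1}$.

Consider the freeze that produced $C_{a+1}$. Let $R_a$ be its radius and $(i_a,j_a)$ its chosen pair, and put $\eta=R_a/(2n)$. All later swaps took place inside $C_{a+1}$ and decreased $\Psi$. So the face associated with $C_a$ has not changed. By (13), $\sqrt{2\mathcal E_{C_a}}\le\eta$ at every vertex from that freeze onward to which Lemma D.1 applies.

We claim that $p=p_{C_a}(x)$ is within $\eta$ of $\pm e_h$ for some $h\in C_{a+1}$. If no swap has occurred since the freeze, Lemma D.1 gives this with $h=i_a$. Otherwise, let the last swap start from $x'$ with chosen pair $(i',j')$, and put $p'=p_{C_a}(x')$. Lemma D.1 applies at $x'$, and there are two possibilities.

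- The swap replaced $i'$ by some $m\in C_{a+1}$. Then $\|p-e_m\|=\|p'-e_{i'}\|\le\eta$.
- The swap replaced some $l\in C_{a+1}$ by $j'$. Then $\|p+e_l\|=\|p'+e_{j'}\|\le\eta$.

This proves the claim.

Now let $(i,j)$ be a violating pair at $x$ lying in $C_a$. By Lemma D.1, $e_i$ and $-e_j$ are within $\eta$ of $p$. So $\rho(i,h)$ and $\rho(j,h)$ are at most $2\eta=R_a/n$. Hence $i$ and $j$ belong to the same component as $h$, which is $C_{a+1}$. ∎

**Counting freezes.** By Lemma D.3, $\delta\ge G_{ij}>0$ in every iteration, so $R>0$ at every freeze. The component of $i$ lies within distance $(n-1)R/n<R$ of $i$. Each freeze therefore removes a passage from $C$, and there are fewer than $n$ freezes. Each swap strictly decreases $\Psi$, so the algorithm terminates. Its output is a local maximizer by Lemma 2.3.

**Counting swaps.** Let $x^0,\dots,x^T$ be the successive vertices, and assume $T\ge2$. Measure progress against the last vertex that has a violating pair:

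$$
D_t=\Psi(x^t)-\Psi(x^{T-1}).
$$

Fix $t\le T-2$, so that $D_t>0$. Let $C$ and $\delta$ be the active set and gain at the swap from $x^t$. By Lemma D.3, $x^{T-1}$ agrees with $x^t$ outside $C$ and has a violating pair in $C$. Lemma D.1 gives $\mathcal E_C(x^{T-1})\ge0$. Together with (12),

$$
D_t=\mathcal E_C(x^t)-\mathcal E_C(x^{T-1})\le3kK\delta,
\qquad\text{so}\qquad
D_{t+1}=D_t-\delta\le\Big(1-\frac1{3kK}\Big)D_t.
$$

Thus $D_t$ at least halves every $3kK=72k^2n^2$ swaps.

We finish with the lemma of Goemans (Radzik, 1992): *if $a\in\mathbb R^N$ and $y_1,\dots,y_r\in\{-1,0,1\}^N$ satisfy $0<y_{s+1}^{\mathsf T}a\le\frac12y_s^{\mathsf T}a$ for all $s<r$, then $r=O(N\log N)$.* For completeness, the system $(y_s-2y_{s+1})^{\mathsf T}a'\ge0$, $y_r^{\mathsf T}a'=1$ is feasible. By Cramer's rule it has a solution with $\|a'\|_\infty\le3^NN!$. Hence $2^{r-1}\le y_1^{\mathsf T}a'\le N3^NN!$.

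On vertices,

$$
\Psi(x)=k+\sum_{l<m}2w_{lm}x_lx_m-\sum_lb_lx_l.
$$

So each $D_t$ is a $\{-1,0,1\}$-combination of the $N=n(n+1)/2$ numbers $2w_{lm}$ and $b_l$. There are therefore $O(n^2\log n)$ halvings, and $T=O(k^2n^4\log n)$. ∎

## E Proof of Proposition 3.2

Let $H=\Psi(x)-\min_{\mathcal P}\Psi$. The initial vertex maximizes $b^{\mathsf T}x$, so initially $H\le\|E^{\mathsf T}x\|^2\le k^2$.

At a swap, let $V\ge0$ be the maximum of $\partial_jF_2-\partial_iF_2=\partial_i\Psi-\partial_j\Psi-4$ over $i\in S$ and $j\notin S$. The chosen pair attains $V$, so (3) and Lemma D.3 give $\delta\ge V+\gamma$. By convexity,

$$
H\le\max_{y\in\mathcal P}\nabla\Psi(x)^{\mathsf T}(x-y)\le k(V+4).
$$

Thus each swap replaces $H-4k$ by at most $(1-1/k)(H-4k)$. After $\lceil k\ln k\rceil$ swaps we have $H\le5k$. Every further swap decreases $H$ by at least $\gamma$, and $H\ge0$, which proves the bound.

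If all cosines are nonnegative, then $\delta\ge2\ge R^2$ in every iteration, so no freeze occurs. ∎
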